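# A Sharp Leader Threshold for Learning Equilibrium over Time-Varying Networks in Task Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider task allocation games in an infinite population, where leaders measure the payoffs and followers act on averages of earlier measurements. We ask how many leaders are needed for one revision rate to work on all time-varying networks. Suppose that completion rates increase with backlog and staffing, that unattended tasks accumulate jobs, and that the equilibrium $(q^*,x^*)$ is unsaturated. We prove that the critical fraction of leaders is $1-\min_i x_i^*$. Above it, an explicit variant of the Smith rule, run at a small constant rate chosen independently of the network, converges globally whenever old measurements are eventually replaced. Below it, no Lipschitz, Nash stationary rule that depends only on payoffs has this guarantee, even with a decreasing rate of infinite integral. With two tasks and constant delays, by contrast, a strict majority of leaders suffices.

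## I. Introduction

Population games model how a large group of agents distributes itself over a few strategies through repeated individual revisions [1]. In task allocation games [2], [3], the strategies are tasks, and the payoff of a task is its backlog of jobs. The agents need to know the backlogs in order to balance them, but often only some agents can measure them.

Park [4] studies this situation. In his main example, *leaders* measure the backlogs, and the other agents, whom we call *followers*, average their neighbors' estimates. He shows that the long-run distance to equilibrium vanishes as the revision rate tends to zero, and proposes a clock that lowers the rate over time. The number of leaders plays no role in that analysis.

In this paper, we ask whether leaders can replace the slowdown: *what fraction of leaders allows a single constant rate to give exact convergence, however poor the network is?*

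Earlier work mostly handles old information by restraining the agents. Fischer and Vöcking [5] obtain convergence in routing games when the agents' responsiveness is small relative to the update period. Park [6] lowers the revision rate to overcome transition delays. Regularized learning is used for delayed payoffs in [7] and for estimated payoffs in finite populations in [8].

Populations with unequal information have also been studied. Iijima [9] and Krall et al. [10] show that the share of agents using delayed information affects stability. In static routing games, informed travelers can offset less informed ones [11]. For constant delays, an undelayed term that dominates the delayed terms is known to give delay-independent stability in linear consensus [12] and, locally, in two-strategy replicator dynamics [13]. We know of no earlier threshold for global convergence under arbitrary time-varying staleness.

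Under the assumptions of Section II, our contributions are as follows.

- If the followers' mass is below the smallest equilibrium share of a task, we give a learning rule and a constant rate that ensure exact global convergence, with no bound on the age of the estimates. The unmodified Smith rule has this guarantee when that limit on the followers' mass is divided by $n-1$, where $n$ is the number of tasks.
- If the followers' mass is above that share, we show that every rule in the class of [4] fails on some time-varying network. For a constant rate, true measurements of bounded age are enough to cause the failure.
- For two tasks and constant delays, we prove global convergence of the Smith rule at a delay-independent rate whenever the leaders are a strict majority.

Section II describes the model, Section III states the results, and Section IV gives examples. The proofs are in the Appendix.

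## II. Preliminaries and Problem Description

There are $n\ge2$ tasks. The game state $q(t)\in\mathbb Q=[0,q_{\max}]^n$ lists their backlogs and serves as the payoff vector. The population state $x(t)$ lies in the unit simplex $\mathbb X$. We call $\Delta(p)=\max_ip_i-\min_ip_i$ the *spread* of a vector $p$.

### A. Task Allocation Game Model

Following [4], the backlogs obey
$$\dot q_i=w_i-\mathcal F_i(q_i,x_i),\tag{1}$$
where $w_i>0$. At $q_i=q_{\max}$, the right side is replaced by its minimum with zero.

**Assumption 1.** Each $\mathcal F_i:[0,q_{\max}]\times\mathbb R_+\to\mathbb R_+$ is continuously differentiable, and both its partial derivatives are positive when $q_i,x_i>0$. Moreover, $\mathcal F_i(0,\cdot)=0$ and $\mathcal F_i(q_{\max},0)<w_i$.

The last inequality is our only addition to the conditions on the game in [4]. It says that an unattended task accumulates jobs.

**Assumption 2.** There are $c^*\in(0,q_{\max})$ and $x^*\in\mathbb X$ with $\mathcal F_i(c^*,x_i^*)=w_i$ for all $i$.

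The equilibrium is $(q^*,x^*)$, where $q^*=(c^*,\dots,c^*)$. We write
$$\mu=\min_ix_i^*\in(0,1/2].$$

Define $x_i^0\in(0,x_i^*)$ by $\mathcal F_i(q_{\max},x_i^0)=w_i$. As in [4], let $g_i(x_i)$ be the backlog at which task $i$ settles under constant staffing $x_i$. It equals $q_{\max}$ on $[0,x_i^0]$ and solves $\mathcal F_i(g_i(x_i),x_i)=w_i$ on $[x_i^0,1]$. By the implicit function theorem and compactness, there are positive constants $a,A,b_0,b$ such that
$$b_0\le -g_i'(x_i)\le b,\qquad a\le\int_0^1\frac{\partial\mathcal F_i}{\partial q_i}\big(sq_i+(1-s)g_i(x_i),x_i\big)\,ds\le A\tag{2}$$
for all $i$, $x_i\in[x_i^0,1]$ and $q_i\in[0,q_{\max}]$.

### B. Learning Rule and Revision Clock

Agents receive revision opportunities at a common rate $\lambda$. An agent on task $j$ whose payoff estimate is $p$ then moves to $i\ne j$ with probability $\rho_{ji}(p)$. Define
$$\mathcal V_i(p,x)=\sum_{j\ne i}\big(x_j\rho_{ji}(p)-x_i\rho_{ij}(p)\big).$$

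**Assumption 3.** The rule $\rho$ is Lipschitz and *Nash stationary*: $\mathcal V(p,x)=0$ if and only if $x$ is supported on $\arg\max_ip_i$.

The rules in [4] must also be $\delta$-passive [14]. Our impossibility result does not need this.

**Example 1.** For $m\ge2$, let $d_i^j=[p_i-p_j]_+$ and
$$\rho_{ji}^{(m)}(p)=\varrho\,\frac{(d_i^j)^{m-1}}{\|d^j\|_m^{m-2}},\tag{3}$$
with value zero when $d^j=0$. Put $\kappa=(n-1)^{2/m}$ and take $0<\varrho\le1/(\kappa q_{\max})$. The case $m=2$ is the Smith rule [15]. For large $m$, agents move mainly to tasks whose backlog is nearly maximal, so (3) is a smoothed form of Zusai's tempered best response [16]. By Lemma 2, these rules satisfy Assumption 3 and are $\delta$-passive.

A *clock* specifies a time-varying rate $\lambda(t)$. The rate is either prescribed and piecewise continuous, or piecewise constant and updated from the past trajectory finitely often in bounded time. We require $0<\lambda(t)\le\bar\lambda$ for a constant $\bar\lambda$, and $\int_0^\infty\lambda\,dt=\infty$. The update method of [4], applied by all agents simultaneously, is a clock because of its dwell-time condition.

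### C. Payoff Estimation by Leaders and Followers

The leaders have mass $\theta\in(0,1)$ and use $q(t)$. The followers have mass $\varepsilon=1-\theta$ and use estimates in $\mathbb Q$. Let $\ell_i$ and $f_i$ be the masses of leaders and followers on task $i$. The infinite-population model of [4], written separately for the two groups, is
$$x=\ell+f,\qquad\dot\ell=\lambda\mathcal V(q,\ell),\qquad\dot f_i=\lambda\sum_{j\ne i}\big(f_j\hat\rho_{ji}-f_i\hat\rho_{ij}\big).\tag{4}$$
Here $\hat\rho_{ji}(t)$ is the average of $\rho_{ji}$ over the estimates of the followers on task $j$, assumed measurable in $t$. A *solution* is a locally absolutely continuous trajectory of (1) and (4) on $[0,\infty)$, together with its estimates. It *converges* if $(q(t),x(t))\to(q^*,x^*)$.

We use two conditions on the estimates.

- They have *age at most $\tau$* if, for $t\ge\tau$, each estimate held at time $t$ lies in the convex hull of $\{q(s):t-\tau\le s\le t\}$.
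- They are *refreshed* if, for every $T$, their distance at time $t$ from the convex hull of $\{q(s):T\le s\le t\}$ tends to zero as $t\to\infty$, uniformly over the followers.

The second condition is weaker than the first and allows arbitrarily long outages. It corresponds to total asynchronism in distributed computation [17].

**Example 2.** Under the averaging rule of [4], a follower's estimate is a convex combination of measurements taken after time $T$ and estimates held at time $T$. The estimates are refreshed whenever the weight on the latter vanishes uniformly. This happens, for instance, on a fixed finite strongly connected graph.

## III. Convergence Analysis and the Leader Threshold

### A. Convergence Above the Threshold

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the agents use rule (3). Suppose that either*

*(i) $\sigma:=\mu-\varepsilon>0$ and $m\ge1+\frac{12n}{\sigma}\ln\frac{12n}{\sigma}$, or*

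*(ii) $\sigma:=\mu-(n-1)\varepsilon>0$ and $m=2$.*

*Let $\lambda$ be constant, with*
$$0<\lambda\varrho\le\frac{a\sigma}{24\,n\,b\,\kappa}.\tag{5}$$
*Then every solution with refreshed estimates converges. If the estimates have age at most $\tau$, then*
$$\|q(t)-q^*\|_\infty\le2q_{\max}\Big(1-\frac\sigma2\Big)^{\lfloor t/(\tau+T_0)\rfloor},\qquad T_0=\frac1a\ln\frac{24n}\sigma+\frac8{b_0\lambda\varrho\sigma}.\tag{6}$$

Neither the rule nor the rate depends on the network. The proof, in Appendix B, rests on the following count. The task $k$ with the lowest settled backlog holds mass at least $\mu$. Hence leaders of mass at least $\mu-f_k$ are available to leave it, while followers of mass only $\varepsilon-f_k$ can enter it. When $\varepsilon<\mu$, the leaders prevail wherever the followers are. We use this to show that the spread of the backlogs falls below a fixed fraction of any bound on the spread of the old measurements.

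### B. Impossibility Below the Threshold

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose $\varepsilon>\mu$.*

*(a) For every constant $\lambda>0$, there are $\tau<\infty$ and a nonconvergent solution whose estimates have age at most $\tau$.*

*(b) For every clock, there is a nonconvergent solution with refreshed estimates.*

*In both cases, every estimate is an exact current or past value of $q$.*

The proof is in Appendix C. The network repeatedly makes the task with the smallest equilibrium share the most attractive one. It then replays that measurement until the followers have overstaffed the task. This is a worst-case network: its links depend on the trajectory and on the followers' current tasks. The result does not conflict with [4], where the estimation rule is given before the rate is lowered.

Theorems 1 and 2 identify
$$\theta^*=1-\min_ix_i^*$$
as the critical fraction of leaders. It depends on the game only through $x^*$. For two tasks, the Smith rule itself works for every $\theta>\theta^*$.

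### C. Constant Delays

Fewer leaders can suffice if the age of each follower's information does not vary.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $n=2$. Let the agents use the Smith rule at a constant rate, with*
$$\theta>\frac12,\qquad0<\lambda\varrho<\frac{a(2\theta-1)}{4b}.$$
*Suppose each follower has its own constant delay $\tau$ and uses $q(t-\tau)$ for $t\ge\tau$. Then, for every distribution of delays with bounded support, every solution converges.*

The proof is in Appendix D. The value $1/2$ is familiar from linear and local analyses [12], [13]. Theorem 3 establishes its sufficiency globally in the nonlinear dynamic game.

## IV. Examples

Suppose $\mathcal F_i=R_i\phi(q_i)x_i^\beta$, with $\phi$ and $\beta$ common to all tasks. Then $x_i^*$ is proportional to $(w_i/R_i)^{1/\beta}$, so
$$\theta^*=1-\frac{\min_i(w_i/R_i)^{1/\beta}}{\sum_i(w_i/R_i)^{1/\beta}}.$$
If $\beta<1$, we smooth $x_i^\beta$ near zero to meet Assumption 1, which leaves $x^*$ unchanged. For $n$ identical tasks, $\theta^*=1-1/n$.

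The trash collection game simulated in [4] has equal $R_i$, $\beta=0.91$ and $w=(0.5,1,2)$. Thus $x^*\approx(0.13,0.28,0.59)$ and $\theta^*\approx0.87$. Those simulations use $\theta=0.1$ and a fixed graph. By Theorem 2, no clock extends the convergence seen there to all refreshed estimates.

For two tasks with $x^*=(0.1,0.9)$, any $\theta>0.5$ suffices under constant delays, whereas the threshold for time-varying networks is $0.9$.

## V. Conclusion

For the games and rules considered here, a network-independent revision rate exists when the followers' mass is below the smallest equilibrium share, and does not exist when it is above that share. We have not settled the case $\varepsilon=\mu$, nor whether the Smith rule attains the threshold for $n\ge3$. The exact threshold for fixed graphs is also open. Estimators that discount measurements by their age are outside the scope of Theorem 2 and may need fewer leaders.

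## Appendix

Throughout, $z_i(t)=g_i(x_i(t))$, $\zeta=q-z$ and $Z=\max_iz_i$. The difference $z_i-c^*$ has the sign of $x_i^*-x_i$. Since $x$ and $x^*$ both sum to one,
$$\min_iz_i\le c^*\le Z.\tag{7}$$
Statements about derivatives hold for almost every time.

### A. Properties of the Game Model and Learning Rule

**Lemma 1.** *Every solution satisfies $\frac{d}{dt}|\zeta_i|\le-a|\zeta_i|+b|\dot x_i|$.*

*Proof.* We have $|\dot z_i|\le b|\dot x_i|$, and the derivative of $|\zeta_i|$ vanishes almost everywhere on $\{\zeta_i=0\}$. It remains to show that $\operatorname{sign}(\zeta_i)\dot q_i\le-a|\zeta_i|$ when $\zeta_i\ne0$. In that case the truncation at $q_{\max}$ does not alter (1).

If $x_i\ge x_i^0$, then $\dot q_i=\mathcal F_i(z_i,x_i)-\mathcal F_i(q_i,x_i)$, and (2) applies. If $x_i<x_i^0$, then $z_i=q_{\max}$ and $\dot q_i\ge w_i-\mathcal F_i(q_i,x_i^0)\ge a(z_i-q_i)$. ∎

**Lemma 2.** *Rule (3) is Lipschitz, Nash stationary and $\delta$-passive. With $D_j=\max_ip_i-p_j$, it satisfies*
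$$\varrho D_j\le\sum_{i\ne j}\rho_{ji}^{(m)}(p)\le\varrho\kappa D_j.\tag{8}$$
*If $\Delta(p)\le M$ and $p_i\le\max_kp_k-\eta M$, where $0<\eta<1$, then*
$$\rho_{ji}^{(m)}(p)\le\varrho Me^{-(m-1)\eta}.\tag{9}$$

*Proof.* Write $d=d^j$, and assume $d\ne0$, since the bounds are otherwise trivial. This vector has at most $n-1$ nonzero entries, and $\|d\|_\infty=D_j$. Using Hölder's inequality for the upper bound on the sum,
$$\frac{\|d\|_m^m}{D_j}\le\sum_id_i^{m-1}\le(n-1)^{1/m}\|d\|_m^{m-1},\qquad D_j\le\|d\|_m\le(n-1)^{1/m}D_j.$$
These give (8). For (9), note that $d_i\le(1-\eta)D_j$ and $\rho^{(m)}_{ji}\le\varrho D_j(d_i/D_j)^{m-1}$.

The gradient of $\frac12\|\cdot\|_m^2$ is positively homogeneous of degree one and continuously differentiable away from zero. It is therefore Lipschitz, and so is (3).

Finally, let $\psi_j=\frac\varrho2\|d^j\|_m^2$ and $\mathcal S(p,x)=\sum_jx_j\psi_j$. Differentiation gives
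$$\nabla_p\mathcal S=\mathcal V,\qquad\nabla_x^T\mathcal S\,\mathcal V=\sum_{i\ne j}x_j\rho_{ji}^{(m)}(\psi_i-\psi_j).$$
Here $\rho^{(m)}_{ji}>0$ exactly when $p_i>p_j$, and then $\psi_i<\psi_j$. So $\nabla_x^T\mathcal S\,\mathcal V\le0$. Moreover, each of $\mathcal S$, $\mathcal V$ and $\nabla_x^T\mathcal S\,\mathcal V$ vanishes exactly when $x$ is supported on the maximizers of $p$. This proves Nash stationarity and $\delta$-passivity as defined in [4]. ∎

### B. Proof of Theorem 1

When several tasks are nearly tied for the largest backlog, the leaders are divided among them, and an individual task may still lose agents. The next lemma shows that a net inflow to such groups is enough to control the maximum.

**Lemma 3.** *Let $h>0$ and $\mathbb T(t)=\{i:z_i(t)\ge Z(t)-h\}$. Suppose that, for almost every $t\in[s_0,s_1]$,*
$$\sum_{i\in S}\dot x_i(t)\ge0\quad\text{whenever}\quad\mathbb T(t)\subseteq S\subseteq\{i:x_i(t)<x_i^*\}.\tag{10}$$
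*Then $Z(s_1)\le Z(s_0)+(n+1)h$.*

*Proof.* Suppose not. For $j=1,\dots,n+1$, let $t_j$ be the last time in $[s_0,s_1]$ at which $Z\le Z(s_0)+jh$. Then $Z(t_j)=Z(s_0)+jh$ and $t_1<\dots<t_{n+1}<s_1$.

Let $B_j$ be the set of tasks that belong to $\mathbb T(t)$ for some $t\in(t_j,s_1]$. These $n+1$ sets are nested and nonempty, so $B_j=B_{j+1}=:B$ for some $j$. For $i\in B$, let $\bar t_i>t_{j+1}$ be the last time in $[s_0,s_1]$ at which $i\in\mathbb T$.

For $t\in(t_j,s_1]$, every $i\in\mathbb T(t)$ has $z_i(t)>Z(s_0)\ge c^*$, and hence $x_i(t)<x_i^*$. Thus (10) applies to
$$S(t)=\{i\in B:\ t\le\bar t_i,\ x_i(t)<x_i^*\}.$$
With $y_i=\min(x_i,x_i^*)$, we obtain
$$\sum_{i\in B}\big(y_i(\bar t_i)-y_i(t_j)\big)=\int_{t_j}^{s_1}\sum_{i\in S(t)}\dot x_i\,dt\ge0.$$
On the other hand, every $i\in B$ satisfies
$$z_i(\bar t_i)\ge Z(\bar t_i)-h>Z(t_j)\ge\max\{z_i(t_j),c^*\}.$$
Since $g_i$ is nonincreasing, $y_i(\bar t_i)<y_i(t_j)$ for every $i\in B$. This is a contradiction. ∎

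**Lemma 4.** *Assume the hypotheses of Theorem 1 on the game, rule and rate, and let $M>0$. Suppose that $\Delta(q)$, $\|\zeta\|_\infty$ and the spreads of all estimates are at most $M$ on $[T,\infty)$. Then $\Delta(q)$ and $\|\zeta\|_\infty$ are at most $(1-\sigma/2)M$ on $[T+T_0,\infty)$.*

*Proof.* Put $\nu=\lambda\varrho$, $\eta=\sigma/(12n)$, $u=1-\sigma-2\eta$ and $h=3\eta M$. Note that $\varepsilon,\sigma<\mu\le1/2$ and $0<u<1$.

*Step 1: tracking.* By (8), $|\dot x_i|\le\nu\kappa M$ after time $T$. Lemma 1 and (5) give
$$\|\zeta(t)\|_\infty\le Me^{-a(t-T)}+\frac{b\nu\kappa M}a\le\eta M\quad\text{for }t\ge T':=T+\frac1a\ln\frac2\eta.\tag{11}$$

*Step 2: flows.* Consider a time after $T'$ at which
$$\Delta(z)\ge(1-\sigma)M,\tag{12}$$
and let $k$ minimize $z$. By (7), $x_k\ge x_k^*$, so $\ell_k\ge\mu-f_k>0$. By (11) and (12), $\max_iq_i-q_k\ge uM$ and $k\notin\mathbb T$.

In case (i), the choice of $m$ gives $e^{-(m-1)\eta}\le\eta$ and $\kappa\le e^{2\eta}\le1+3\eta$. Let $S$ be any set that contains $\mathbb T$ and omits $k$. We have three bounds.

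- By (8), the flow of leaders out of $k$ is at least $\nu M(\mu-f_k)u$.
- Each $i\notin S$ has $q_i\le\max_jq_j-\eta M$. By (9), the total flow of leaders into such tasks, from all sources, is at most $\nu Mn\eta$.
- By (8), the flow of followers out of $S$ is at most $\nu M(\varepsilon-f_k)\kappa$.

The net flow into $S$ is at least the first flow minus the other two. Since $\kappa\ge u$,
$$\sum_{i\in S}\dot x_i\ge\nu M(\mu u-\varepsilon\kappa-n\eta)\ge\nu M\Big(\frac\sigma2-\Big(n+\frac52\Big)\eta\Big)\ge\frac{\nu M\sigma}4.$$
In particular, (10) holds. Taking $S$ to be all tasks other than $k$ gives
$$\dot x_k\le-\nu M\sigma/4.\tag{13}$$

In case (ii), let $i$ maximize $z$. The flow of leaders from $k$ to $i$ is at least $\nu M(\mu-f_k)u$. By (11), the flow of leaders into $k$ and the flow of leaders out of $i$ are each at most $2\nu M(n-1)\eta$. The corresponding flows of followers are each at most $\nu M(n-1)(\varepsilon-f_k)$. Hence
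$$\min\{\dot x_i,-\dot x_k\}\ge\nu M\big(\mu u-(n-1)\varepsilon-2(n-1)\eta\big)\ge\nu M\Big(\frac\sigma2-2n\eta\Big)\ge\frac{\nu M\sigma}4.$$
So (13) holds again, and $\dot Z\le0$.

Now take any interval after $T'$ on which (12) holds. In both cases, (13) and $x_k>x_k^0$ show that $\min_iz_i$ increases at rate at least $b_0\nu M\sigma/4$. Also, $Z$ increases by at most $(n+1)h$ over the interval, using Lemma 3 in case (i).

*Step 3: contraction.* By (7) and (11), $\min_iz_i\in(c^*-2M,c^*]$ after $T'$. Therefore (12) cannot hold throughout an interval of length $8/(b_0\nu\sigma)$, and it fails at some time in $[T',T+T_0]$.

Let $t\ge T+T_0$. If $\Delta(z(t))>(1-\sigma)M$, apply Step 2 from the last earlier time at which equality holds in (12). In either event,
$$\Delta(z(t))\le(1-\sigma)M+3(n+1)\eta M.$$
By (11),
$$\Delta(q(t))\le\big(1-\sigma+(3n+5)\eta\big)M\le(1-\sigma/2)M.$$
The bound on $\zeta$ also follows from (11). ∎

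We finish with the nested-bound argument of asynchronous iteration [17]. Let
$$E=\limsup_{t\to\infty}\max\{\Delta(q),\|\zeta\|_\infty\},$$
and take $M>E$. The function $\Delta$ is convex and Lipschitz, so refreshed estimates eventually have spread at most $M$. Lemma 4 gives $E\le(1-\sigma/2)M$. Letting $M\downarrow E$ yields $E=0$. By (7),
$$\|q-q^*\|_\infty\le\Delta(q)+\|\zeta\|_\infty.\tag{14}$$
Thus $q$ and $z$ tend to $q^*$. Since $g_i$ is monotone, and strictly so near $x_i^*$, we also have $x\to x^*$.

If the age is at most $\tau$, induction on $j$ shows that the hypotheses of Lemma 4 hold with $T=j(\tau+T_0)$ and $M=(1-\sigma/2)^jq_{\max}$. Then (14) gives (6). ∎

### C. Proof of Theorem 2

Label the tasks so that $x_1^*=\mu$. Assumption 3, applied at the vertices of $\mathbb X$, gives
$$\sum_{i\ne j}\rho_{ji}(p)=0\iff j\in\arg\max_ip_i.\tag{15}$$
We say that information is *live* when all agents use $q(t)$. We first show that live information leaves some followers on task 1. We then use those followers to give task 1 the strictly largest backlog.

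**Lemma 5.** *If information is live on $[t_0,\infty)$, $x(t)\to x^*$ and $f_1(t_0)>0$, then $\liminf_{t\to\infty}f_1(t)>0$.*

*Proof.* Both $f$ and $x$ solve the linear equation $\dot v=\lambda(t)\mathcal V(q(t),v)$. It preserves total mass and the componentwise order. A positive coordinate of a nonnegative solution stays positive.

Let $R\ni1$ be the set of tasks on which $f$ is positive at some time in $[t_0,\infty)$. From some time on, $f$ is positive on all of $R$. Because $f$ vanishes outside $R$, the switching rates from $R$ to its complement are zero from then on. Choose a later time $t'$ with
$$\sum_{i\notin R}\big(x_i(t')-x_i^*\big)\le\mu/2.$$

On $[t',\infty)$, write $x=v'+v''$, where $v'$ and $v''$ solve the linear equation starting from the restrictions of $x(t')$ to $R$ and to its complement. The solution $v'$ stays supported on $R$. Hence the mass of $v''(t)$ in $R$ equals $\sum_{i\notin R}(x_i(t')-x_i(t))$, whose limit is at most $\mu/2$. It follows that $\liminf v_1'\ge\mu/2$.

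Finally, $f(t')\ge\alpha v'(t')$ for some $\alpha>0$, and this inequality persists for all later times. ∎

**Lemma 6.** *Let $\varphi>0$, and let $p^\circ\in\mathbb Q$ satisfy $1\notin\arg\max_ip_i^\circ$. There are $\delta,\omega>0$ with the following property. Suppose that at time $t_2$, the state $(q,x)$ is within $\omega$ of $(q^*,x^*)$ and $f_1\ge\varphi$. From then on, let the followers currently on task 1 use $p^\circ$ and all other agents use $q(t)$. Define $t_3$ by $\int_{t_2}^{t_3}\lambda\,dt=\delta$. Then $q_1(t_3)>q_i(t_3)$ for all $i\ne1$.*

*Proof.* Take $\omega\le\delta$. Below, $c$ and $C$ denote positive constants that depend only on the game, the rule, $p^\circ$ and $\varphi$.

The speeds of $x$ and $f$ are at most $C\lambda(t)$. Together with Lemma 1, this shows that $(q,x)$ stays within $C\delta$ of the equilibrium on $[t_2,t_3]$. For small $\delta$, we therefore have $f_1\ge\varphi/2$, $q_i<q_{\max}$ and $x_i>x_i^0$ on this interval.

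By (15) and Lipschitz continuity, $\rho_{ji}(q(t))\le C\delta$ for $i\ne j$, whereas $\sum_{i\ne1}\rho_{1i}(p^\circ)>0$. For small $\delta$, it follows that $\dot x_1\le-c\lambda$, and $\dot x_i\ge-C\delta\lambda$ for $i\ne1$. By (2),
$$\dot z_1\ge c\lambda,\qquad\dot z_i\le C\delta\lambda\quad(i\ne1).$$

Also, $\dot q_i=-a_i(t)\zeta_i$ with $a\le a_i(t)\le A$. Put $E_i(t)=\exp\big(-\int_t^{t_3}a_i\big)$. Variation of constants gives
$$q_i(t_3)=z_i(t_2)+E_i(t_2)\zeta_i(t_2)+\int_{t_2}^{t_3}\big(1-E_i(t)\big)\dot z_i\,dt.$$
Let $J=\int_{t_2}^{t_3}(1-e^{-a(t_3-t)})\lambda\,dt$. By concavity, $1-e^{-As}\le\frac Aa(1-e^{-as})$ for $s\ge0$. Therefore
$$q_1(t_3)-q_i(t_3)\ge(c-C\delta)J-C\omega.$$

While $\int_{t_2}^t\lambda\le\delta/2$, we have $t_3-t\ge\delta/(2\bar\lambda)$. Hence $J\ge\frac\delta2\big(1-e^{-a\delta/(2\bar\lambda)}\big)$. Choosing first $\delta$ and then $\omega$ small enough proves the claim. ∎

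*Construction.* Fix $\xi\in(\mu,\varepsilon)$, and let $K$ be the compact set of states $(q,\ell,f)$ with $f_1\ge\xi$. We build a solution in stages, each of which starts in $K$.

Consider a stage starting at $t_0$. If keeping information live forever gives a nonconvergent solution, do so and stop. Otherwise, $x_1$ falls from at least $\xi$ to $\mu$ along the live continuation. By (15), there is then a time $t_1$ at which task 1 does not maximize $q$. The stage has three phases.

1. Keep information live until a time $t_2>t_1$ at which Lemma 6 applies with $p^\circ=q(t_1)$. Such a time exists by convergence and Lemma 5.
2. Supply $q(t_1)$ to the followers on task 1 until the time $t_3$ of Lemma 6. Task 1 is then the unique maximizer of $p=q(t_3)$.
3. Supply $p$ to all followers for at least one time unit, and until $f_1\ge\xi$.

In Phase 3, $\dot f=\lambda\mathcal V(p,f)$. In the time variable $\int\lambda\,dt$, this is the forward equation of a finite Markov chain. By Assumption 3, its only stationary distribution is concentrated on task 1. So task 1 is absorbing and is reachable from every task, which gives $f_1\to\varepsilon>\xi$. The phase therefore ends in $K$, and the next stage begins.

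*Proof of (b).* If the construction stops, the solution is nonconvergent and information is eventually live. Otherwise, there are infinitely many finite stages, each lasting at least one time unit and using only measurements taken during that stage. The estimates are therefore refreshed. Since $x_1\ge\xi>x_1^*$ at the start of every stage, the solution does not converge.

*Proof of (a).* If live information fails to give convergence from some state in $K$, take $\tau=0$. Otherwise, it suffices to bound the lengths of the stages uniformly.

For each starting state in $K$, choose $t_1-t_0$, $t_2-t_0$ and $t_3-t_0$ as above. With these durations fixed, $q(t_3)$ depends continuously on the starting state. Indeed, the vector fields are Lipschitz in the state and in $p^\circ$, and reflection at $q_{\max}$ preserves continuous dependence. The same durations therefore give task 1 a lead bounded away from zero on a neighborhood of that state.

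Cover $K$ by finitely many such neighborhoods, and use their durations in Phases 1 and 2. This bounds $t_3-t_0$ uniformly. It also gives $\gamma>0$ such that $q(t_3)$ always lies in the compact set
$$\{p\in\mathbb Q:\ p_1\ge p_i+\gamma\text{ for all }i\ne1\}.$$
On this set, the probability that the chain of Phase 3 is absorbed within one time unit is positive and continuous in $p$, for every initial task. It is thus bounded away from zero, so Phase 3 has uniformly bounded length as well. Any common bound on the stage lengths serves as $\tau$. ∎

**Remark.** The averaging rule of [4] produces these estimates on a time-varying graph. Let one follower, of zero mass, act as a relay. Its only neighbor is a leader at times $t_1$ and $t_3$, and itself at all other times. Every other follower has either a leader or the relay as its only neighbor. In particular, every follower hears directly from a leader in every stage.

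### D. Proof of Theorem 3

Let $\nu=\lambda\varrho$ and $d=q_1-q_2$, and let $\bar\tau$ bound the delays. Denote by $y$ the fraction of leaders on task 1, and by $y_\tau$ the corresponding fraction among the followers with delay $\tau$. Then $x_1=\theta y+\int y_\tau\,\chi(d\tau)$, where the measure $\chi$ has mass $\varepsilon$.

Both $y(t)$ and $y_\tau(t+\tau)$ solve
$$\dot y=\nu\big([d]_+-|d|\,y\big).$$
Their difference solves $\dot v=-\nu|d|v$, so it is monotone and has total variation at most one. Put $W(T)=\int_0^T|\dot y|\,dt$ and $C=1+\nu q_{\max}\bar\tau$. Then
$$\int_0^T|\dot y_\tau|\,dt\le W(T)+C,\qquad\int_0^T|\dot x_1|\,dt\le W(T)+C.\tag{16}$$
With $r=|\zeta_1|+|\zeta_2|$, Lemma 1 gives
$$\int_0^Tr\,dt\le\frac2a\big(q_{\max}+b(W(T)+C)\big).\tag{17}$$

Let $s=\operatorname{sign}(x_1-x_1^*)$. If $|d|>r$, then $d$ has the sign of $z_1-z_2$, which is $-s$, and so $s\dot y=-|\dot y|$. If $|d|\le r$, then $|\dot y|\le\nu r$. In both cases $s\dot y\le-|\dot y|+2\nu r$. Hence
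$$\frac d{dt}|x_1-x_1^*|\le-\theta|\dot y|+2\nu r+\int|\dot y_\tau|\,\chi(d\tau).$$
Integrating and using (16) and (17), we obtain
$$\Big(2\theta-1-\frac{4\nu b}a\Big)W(T)\le1+\varepsilon C+\frac{4\nu}a(q_{\max}+bC).$$
The coefficient on the left is positive, so $W$ is bounded. By (16), $x$ has finite total variation and tends to a limit $x^\infty$. Lemma 1 then gives $\zeta\to0$, so $d\to d^\infty=g_1(x_1^\infty)-g_2(x_2^\infty)$.

If $d^\infty>0$, then $y$ and every $y_\tau$ tend to one. This gives $x_1^\infty=1$ and hence $d^\infty<0$, a contradiction. The case $d^\infty<0$ is symmetric. Thus $d^\infty=0$, and (7) gives $(q,x)\to(q^*,x^*)$. ∎
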